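\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\oa}{\overline a}
\newcommand{\orho}{\overline\rho}
\newcommand{\oh}{\overline h}

\title{Greedy Confinement of SIR Epidemics Under ICU Constraints:\\ A Hamilton-Jacobi Verification by One Change of Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
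We give a short proof of the verification theorem of Freddi, Goreac, Li and Xu for the greedy policy in a state-constrained SIR model. The idea is to integrate the cost with respect to the height of the uncontrolled epidemic peak instead of time. The greedy cost then becomes a function of one variable, and the Hamilton-Jacobi equation becomes a restatement of the inequality that these authors impose on the running cost. This holds for continuous non-negative costs that vanish when no intervention is made. The vanishing is used tacitly in the original proof, and we show that the equation can fail without it. For such costs, and even for Borel ones, the same inequality shows directly that the greedy policy is optimal among the admissible controls that reach the safe zone. No viscosity theory is needed.
\end{abstract}

\section{Introduction}

We consider the SIR model of \cite{KM} in which a planner reduces the contact rate by a fraction $a\in[0,\oa]$, pays a running cost $l_1(s,i,a)$, and must keep the proportion $i$ of infected individuals below an intensive-care unit (ICU) threshold $i^*$. The \emph{greedy} policy waits for as long as the constraint allows, and then applies the weakest confinement that keeps it enforceable.

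For a cost proportional to $a$, the optimality of such policies was proved in \cite{MSW} by a relaxation to measures, and in \cite{AFG} by Pontryagin's principle. The related problem of minimizing the peak under a budget was solved in \cite{MR} by Green's theorem. State-dependent contact rates are treated in \cite{ACCFP}, through the point at which the free trajectory meets the threshold. In \cite{MSW,MR,ACCFP} a total lockdown is available, so the greedy policy acts only on the line $i=i^*$.

State-dependent costs, with $\oa<1$, are the subject of the main theorem of Freddi, Goreac, Li and Xu \cite[Theorem 2]{FGLX}. It states that the greedy cost $W$ is continuous and almost everywhere differentiable and that, under an inequality on $l_1$, it solves the Hamilton-Jacobi equation. The proof splits the zone where action is needed into two regions. In each of them it computes $W$, computes both partial derivatives, and inserts these into the Hamiltonian. Optimality is then sought through uniqueness results for state-constrained viscosity solutions such as \cite{FP}, which calls for backward invariance, a modified domain and a vanishing discount.

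Our proof rests on one observation. Let $h$ be the amount by which the peak would exceed $i^*$ if interventions stopped now. Before herd immunity, $\dot h=-\gamma ai$. Hence the planner pays $l_1/(\gamma ai)$ for each unit of $h$ removed. If $p(h)$ is the unit price paid by the greedy policy at level $h$, then
\[
W=\int_0^{h}p(\eta)\,d\eta,\qquad -\dot W=\gamma ai\,p(h).
\]
The inequality of \cite{FGLX} reads $l_1\geq\gamma ai\,p(h)$: no better price is available at the same level. Read pointwise, this is the Hamilton-Jacobi equation. Integrated along a competing trajectory, it is optimality. The two regions are treated together, and no existence or uniqueness theorem of control theory is involved.

The ingredients have precedents. The first integral behind $h$ is classical, and its derivative along controlled trajectories is given in \cite[Lemma 1]{BDPV}. Bounding a cost from below by an exact differential is the calibration method of the calculus of variations. The closest argument we know is in \cite{MR}. There, $a\,dt$ is written as the form $-dh/(\gamma i)$, the plateau strategy is found to cost $h/(\gamma i^*)$, and Green's theorem is applied to a closed curve built from two trajectories. What we add is the use of $h$ as a parameter along the whole active boundary, and the remark that the inequality of \cite{FGLX} is then exactly a calibration inequality.

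Two hypotheses require comment. First, \cite{FGLX} asks that $l_1(s,i,0)=0$ on the safe (green) zone only, but its proofs use this equality on the whole feasible (yellow) zone, and its examples satisfy it there. The Hamilton-Jacobi assertion is false under the printed hypothesis, so we prove it under the one actually used. The other assertions, for the explicit function $W$ of \cite{FGLX}, need neither. Second, optimality holds among controls that reach the green zone. This restriction can be dropped when $l_1\geq\kappa a$ for some $\kappa>0$, but not in general.

Section \ref{S2} presents the dynamics and the geometry of the zones. Section \ref{S3} contains the verification result, Theorem \ref{ThMain}. Optimality is proved in Section \ref{S4}, with no continuity assumption on the cost. The Appendix gives counterexamples for the two points above and is not used in the proofs.

We write $y^+=\max\{y,0\}$ and $y\wedge z=\min\{y,z\}$, and $\mathbf 1$ denotes the indicator function. States are written $x=(s,i)$, and initial states $x_0=(s_0,i_0)$. Statement numbers in the references are those of the arXiv versions.

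\section{Controlled SIR systems: first integrals and geometry}\label{S2}

\subsection{The dynamics}

Fix $\beta,\gamma,i^*>0$ and $\oa\in(0,1)$, and set
\[
\rho:=\frac{\gamma}{\beta},\qquad \orho:=\frac{\gamma}{\beta(1-\oa)}.
\]
A control is a Borel function $a:[0,\infty)\to[0,\oa]$. The state follows
\begin{equation}\label{SIR}
\dot x=f(x,a):=\big(-\beta(1-a)si,\ (\beta(1-a)s-\gamma)i\big).
\end{equation}
As in the definition of $W$ in \cite{FGLX}, both coordinates are taken positive. We thus work in $\bT:=\{s>0,\ i>0,\ s+i\leq1\}$. The coordinates stay positive and $\frac{d}{dt}(s+i)=-\gamma i$, so $\bT$ is invariant and
\begin{equation}\label{Int}
\int_0^\infty i(t)\,dt<\infty .
\end{equation}

For $r>0$, define
\[
h_r(s,i):=i-i^*+\int_0^s\Big(1-\frac ru\Big)^+du .
\]
This function is $C^1$ and non-decreasing in each variable. Since $s(1-r/s)^+=s-s\wedge r$,
\begin{equation}\label{dhr}
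\nabla h_r(x)\cdot f(x,a)=\big(\beta(1-a)(s\wedge r)-\gamma\big)i .
\end{equation}
We only need $h:=h_\rho$ and $\oh:=h_{\orho}$. The key case of \eqref{dhr} is
\begin{equation}\label{Key}
\nabla h(x)\cdot f(x,a)=-\gamma ai\qquad\text{whenever } s\geq\rho .
\end{equation}

\subsection{Colour zones}

\begin{definition}
The green zone, the yellow zone and the intermediate zone are, respectively,
\[
\cG:=\{x\in\bT:h(x)\leq0\},\quad \cY:=\{x\in\bT:\oh(x)\leq0\},\quad \cB:=\{x\in\cY:h(x)\leq h(\orho,i^*)\}.
\]
A control is \emph{admissible} from $x_0$ if $i(t)\leq i^*$ for all $t\geq0$.
\end{definition}

These are the sets $\{s\leq\phi(i)\}$, $\{s\leq\psi(i)\}$ and $\{s\leq\varphi(i)\}$ of \cite{FGLX}, since the equations defining $\phi$, $\psi$ and $\varphi$ there are $h=0$, $\oh=0$ and $h=h(\orho,i^*)$. The meaning of the zones is known from \cite[Theorem 2.3]{AFG}. We include a proof to keep the paper self-contained.

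\begin{proposition}\label{PropZones}
Let $x_0\in\bT$. Every control is admissible if and only if $x_0\in\cG$, and some control is admissible if and only if $x_0\in\cY$. In particular, $\cG$ is invariant and admissible trajectories stay in $\cY$.
\end{proposition}

\begin{proof}
We have $i-i^*\leq h_r$, with equality when $s\leq r$. By \eqref{dhr}, $h$ is non-increasing under every control, and $\oh$ is non-increasing under $a\equiv\oa$. This gives both ``if'' parts.

Conversely, let $a$ be admissible, and suppose either that $r=\orho$, or that $r=\rho$ and $a\equiv0$. Then $\beta(1-a)r\geq\gamma$, so $i$ and $h_r$ are non-decreasing while $s>r$. By \eqref{Int}, there is a first time $T\geq0$ with $s(T)\leq r$, and $h_r(x_0)\leq h_r(x(T))=i(T)-i^*\leq0$.
\end{proof}

\subsection{The contact point}

Write $\oh(s,i)=i-b(s)$, so that the graph of the non-increasing function $b$ bounds $\cY$ from above. Explicitly, $b(s)=i^*$ for $s\leq\orho$, and
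\[
b(s)=\theta^*-s+\orho\log s\quad\text{for }s\geq\orho,\qquad\text{where }\theta^*:=i^*+\orho-\orho\log\orho .
\]
For $s\leq\rho$ we have $h=\oh$, hence $s>\rho$ on $\cY\setminus\cG$. For $s\geq\rho$,
\begin{equation}\label{g}
h(s,i)-\oh(s,i)=g(s):=\int_\rho^s\frac{u\wedge\orho-\rho}{u}\,du .
\end{equation}
The function $g$ is an increasing bijection of $[\rho,\infty)$ onto $[0,\infty)$, with $g'>0$ on $(\rho,\infty)$. We set
\begin{equation}\label{sigma}
\sigma(x):=g^{-1}(h(x)),\qquad x\in\cY\setminus\cG .
\end{equation}
Since $0<h(x)\leq g(s)$ on this set,
\begin{equation}\label{order}
\rho<\sigma(x)\leq s,\qquad b(\sigma(x))\geq b(s)\geq i>0 .
\end{equation}

By \eqref{g}, $g(u)=h(u,b(u))$. Thus $(\sigma,b(\sigma))$ is the point where the level curve of $h$ through $x$ meets the graph of $b$, and $\sigma\leq\orho$ exactly when $x\in\cB$. Written out, \eqref{sigma} is $\sigma+b(\sigma)-\rho\log\sigma=s+i-\rho\log s$. The restrictions $s_1$ and $s_2$ of $\sigma$ to $\cB\setminus\cG$ and $\cY\setminus\cB$ therefore satisfy
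\[
s_1-s-i+i^*-\rho\log\frac{s_1}{s}=0,\quad s_1>\rho,
\qquad\qquad
s_2=\exp\frac{s+i-\rho\log s-\theta^*}{\orho-\rho}.
\]
These are the functions $s_1$ and $s_2$ of \cite{FGLX}.

\section{Verification for the greedy policy}\label{S3}

\subsection{The control problem}

Throughout, $l_1:\mathbb R^2\times[0,\oa]\to[0,\infty)$ is a Borel function. Let
\[
\Gamma:=\{x\in\cY:\ h(x)=0,\ s\geq\rho\},\qquad \cC:=(\cY\setminus\cG)\cup\Gamma .
\]
In the notation of \cite{FGLX}, $\cC$ is the part of $\cY$ where $s\geq\phi(i)$.

\begin{problem}\label{Pb}
Given $x_0\in\cY$, minimize
\[
J(x_0,a):=\int_0^\infty l_1(x(t),a(t))\,\mathbf 1_{\cC}(x(t))\,dt
\]
over the admissible controls whose trajectory reaches $\cG$.
\end{problem}

We will say explicitly when we use the hypothesis that inaction is free:
\begin{equation}\label{Zero}
l_1(x,0)=0\qquad\text{for all }x\in\cY .
\end{equation}
The monotonicity and convexity requirements of \cite[Assumption 1]{FGLX} are never needed.

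\subsection{The Hamilton-Jacobi equation}

The equation attached to Problem \ref{Pb} is
\begin{equation}\label{HJ}
H(x,\nabla V(x))=0,\qquad\text{where}\quad H(x,\xi):=\sup_{a\in[0,\oa]}\big\{-\xi\cdot f(x,a)-l_1(x,a)\mathbf 1_{\cC}(x)\big\}.
\end{equation}
At boundary points, differentiability is understood relative to $\cY$. The gradient is still unique, because $\cY$ contains the points of $\bT$ that lie to the left of, or below, any of its points.

\subsection{A verification argument in one variable}

For $s\geq\rho$, let $\alpha(s):=1-\rho/(s\wedge\orho)\in[0,\oa]$. By \eqref{dhr}, this is the control that keeps $\oh$ constant. The greedy feedback is
\[
a^*(s,i):=\alpha(s)\ \text{ on the active boundary }\{s\geq\rho,\ i=b(s)\},\qquad a^*(s,i):=0\ \text{ elsewhere}.
\]
Put $\tilde l_1(s,i,a):=l_1(s,i,a)/(\gamma ia)$ for $i,a>0$. We define the price $p$ by
\[
p(g(u)):=\tilde l_1\big(u,b(u),\alpha(u)\big)\qquad\text{for } u>\rho\text{ with }b(u)>0 .
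\]
Its domain is an interval $(0,\eta^*)$, which contains $h(\cY\setminus\cG)$ by \eqref{order}. The candidate solution is
\begin{equation}\label{W}
W(x):=\int_0^{h(x)^+}p(\eta)\,d\eta,\qquad x\in\cY .
\end{equation}
It vanishes on $\cG$. On $\cY\setminus\cG$, the substitution $\eta=g(u)$ gives
\begin{equation}\label{Wexpl}
W(x)=\int_\rho^{\sigma(x)}\frac{l_1(u,b(u),\alpha(u))}{\gamma\, b(u)}\,\frac{u\wedge\orho}{u}\,du ,
\end{equation}
which, split at $u=\orho$, is the expression displayed in \cite[Lemma 1]{FGLX}.

The two inequalities assumed in \cite[Theorem 2]{FGLX} are the cases $\sigma=s_1$ and $\sigma=s_2$ of the requirement $\tilde l_1(\sigma,b(\sigma),\alpha(\sigma))\leq\tilde l_1(x,a)$ for all $a\in(0,\oa]$. Together they read
\begin{equation}\label{Cond}
\gamma ai\,p(h(x))\leq l_1(x,a)\qquad\text{for all }x\in\cY\setminus\cG,\ a\in[0,\oa].
\end{equation}

If a trajectory stays in $\cY\setminus\cG$ on $[t_0,t_1)$, then \eqref{Key} and the substitution $\eta=h(x(t))$ give
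\begin{equation}\label{CV}
\int_{t_0}^{t_1}\gamma a(t)i(t)\,p\big(h(x(t))\big)\,dt=\int_{h(x(t_1))}^{h(x(t_0))}p(\eta)\,d\eta .
\end{equation}
This is valid for every non-negative Borel $p$, because $t\mapsto h(x(t))$ is monotone and Lipschitz.

\begin{lemma}\label{LemW}
From every $x_0\in\cY$, the feedback $a^*$ generates an admissible trajectory that reaches $\cG$. If \eqref{Zero} holds, then $J(x_0,a^*)=W(x_0)$.
\end{lemma}

\begin{proof}
On the invariant set $\cG$ we have $a^*=0$ and $W=0$, so let $x_0\in\cY\setminus\cG$. Apply $a=0$ while $s>\sigma(x_0)$. Then $h$ is constant, so $\oh=h(x_0)-g(s)$ is negative until $s=\sigma(x_0)$, where it vanishes. Next, apply $a=\alpha(s)$ while $s>\rho$, which keeps $\oh=0$. In both phases $i$ is non-decreasing. By \eqref{Int} they end in finite time, at the point $(\rho,i^*)\in\cG$, after which we apply $a=0$. This trajectory follows $a^*$ and stays in $\cY$.

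Under \eqref{Zero}, only the second phase has a cost. During it $l_1=\gamma ai\,p(h)$ by the definition of $p$, and $h$ goes from $h(x_0)$ to $0$. Now use \eqref{CV}.
\end{proof}

We can now prove \cite[Theorem 2]{FGLX}, with its four assertions in their original order.

\begin{theorem}\label{ThMain}\leavevmode
\begin{enumerate}
\item If $x\in\cB\setminus\cG$ tends to a point of $\overline{\cG}$, then $s_1(x)\to\rho$. On $\cB\setminus\cG$,
\[
\partial_ss_1=\frac{(\beta s-\gamma)s_1}{(\beta s_1-\gamma)s},\qquad \partial_is_1=\frac{\beta s_1}{\beta s_1-\gamma}.
\]
\item If $x\in\cY\setminus\cB$ tends to a point of $\overline{\cB}$, then $s_2(x)\to\orho$. On $\cY\setminus\cB$,
\[
\partial_ss_2=\frac{\beta(1-\oa)}{\gamma\oa}\Big(1-\frac{\gamma}{\beta s}\Big)s_2,\qquad \partial_is_2=\frac{\beta(1-\oa)}{\gamma\oa}\,s_2 .
\]
\item If $l_1$ is continuous, then $W$ is continuous on $\cY$ and $C^1$ on $\cY\setminus\Gamma$. In particular, it is differentiable almost everywhere in $\cY$, and at all but at most two points of $\cY\cap\partial\cY$.
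\item If $l_1$ is continuous and satisfies \eqref{Zero}, then $W$ solves \eqref{HJ} at all its points of differentiability if and only if \eqref{Cond} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Assertions 1 and 2.} In the two limits, the continuity of $h$ forces $h(x)\to0=g(\rho)$ and $h(x)\to h(\orho,i^*)=g(\orho)$, respectively. Apply $g^{-1}$. The four derivatives are the components of
\[
\nabla\sigma=\frac{\nabla h}{g'(\sigma)}=\frac{\sigma}{\sigma\wedge\orho-\rho}\Big(1-\frac\rho s,\ 1\Big),
\qquad\text{where }\ \orho-\rho=\frac{\gamma\oa}{\beta(1-\oa)} .
\]

\emph{Assertion 3.} The function $p$ is continuous, and it is integrable near $0$ because the integrand in \eqref{Wexpl} is bounded. By \eqref{W}, $W$ is continuous on $\cY$ and $C^1$ on $\cY\setminus\cG$, with
\begin{equation}\label{gradW}
\nabla W=p(h)\nabla h .
\end{equation}
It vanishes on $\cG\setminus\Gamma=\cY\cap(\{h<0\}\cup\{s<\rho\})$, which is relatively open. Finally, $\Gamma$ is a graph over $s$, hence a null set. Along it, $\oh=-g(s)$ and $s+i=\mathrm{const}+\rho\log s$ are strictly monotone in $s$. So $\Gamma$ meets each of the boundary curves $\oh=0$ and $s+i=1$ at most once.

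\emph{Assertion 4.} If $x\in\cG$, then $W$ vanishes at $x$, to its left and below it. Hence $\nabla W(x)=0$ whenever it exists, and $H(x,0)=0$ by \eqref{Zero}. If $x\in\cY\setminus\cG$, then \eqref{gradW} and \eqref{Key} give
\begin{equation}\label{HW}
H(x,\nabla W(x))=\sup_{a\in[0,\oa]}\big\{\gamma ai\,p(h(x))-l_1(x,a)\big\}.
\end{equation}
The expression in braces vanishes at $a=0$. The supremum is therefore zero exactly when \eqref{Cond} holds at $x$.
\end{proof}

\begin{remark}
For a continuous cost satisfying \eqref{Cond} but not \eqref{Zero}, the same proof gives $-l_1(x,0)\leq H(x,\nabla W(x))\leq0$ at every point of differentiability. Appendix \ref{A1} shows that the lower bound can be attained where $l_1(x,0)>0$.
\end{remark}

\section{Optimality for possibly discontinuous costs}\label{S4}

Optimality follows by integrating \eqref{Cond}, and needs no regularity of $W$.

\begin{theorem}\label{ThOpt}
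Let $l_1$ be a non-negative Borel cost satisfying \eqref{Zero}.
\begin{enumerate}
\item If \eqref{Cond} holds, then $a^*$ solves Problem \ref{Pb} from every $x_0\in\cY$, and the value is $W(x_0)$.
\item If in addition $l_1(x,a)\geq\kappa a$ on $(\cY\setminus\cG)\times[0,\oa]$ for some $\kappa>0$, then $a^*$ is optimal among all admissible controls, whether or not they reach $\cG$.
\item Conversely, if $l_1$ is continuous and $a^*$ solves Problem \ref{Pb} from every $x_0\in\cY$, then \eqref{Cond} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Assertion 1.} We may assume $x_0\notin\cG$. Let an admissible trajectory first reach $\cG$ at time $\tau$. It lies in $\cY\setminus\cG$ on $[0,\tau)$, and $h(x(\tau))=0$. By \eqref{Cond}, \eqref{CV} and Lemma \ref{LemW},
\[
J(x_0,a)\geq\int_0^\tau\gamma ai\,p(h)\,dt=\int_0^{h(x_0)}p(\eta)\,d\eta=W(x_0)=J(x_0,a^*).
\]

\emph{Assertion 2.} We use an estimate from \cite[Proposition 3]{BL}. An admissible trajectory that never reaches $\cG$ has $s>\rho$ at all times. Hence $di/dt\geq-\gamma ai$, and $i(t)\geq i_0\exp(-\gamma\int_0^ta)$. By \eqref{Int}, this forces $\int_0^\infty a=\infty$, so $J(x_0,a)=\infty$.

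\emph{Assertion 3.} Take $x_0\in\cY\setminus\cG$ with $\oh(x_0)<0$. Apply a constant control $a$ for a time $\varepsilon$, and then $a^*$. For small $\varepsilon$ this is a competitor in Problem \ref{Pb}, so
\[
W(x_0)-W(x(\varepsilon))\leq\int_0^\varepsilon l_1(x(t),a)\,dt .
\]
Divide by $\varepsilon$ and let $\varepsilon\to0$. By \eqref{gradW} and \eqref{Key}, we obtain \eqref{Cond} at $x_0$. It extends to the points where $\oh=0$ by continuity.
\end{proof}

\begin{remark}
Lemma \ref{LemW} and Theorem \ref{ThOpt} hold, with the same proofs, if the indicator is removed from $J$. This gives the functional called $\tilde J$ in \cite{FGLX}. The necessity of \eqref{Cond} is asserted there in the remark following Theorem 2.
\end{remark}

\begin{example}\label{Ex}
The costs of \cite[Example 2]{FGLX} have the form $l_1=\lambda(s,i)a$, where $\lambda\geq0$ is non-decreasing in $s$ and $\lambda/i$ is non-increasing in $i$. They satisfy \eqref{Zero}. By \eqref{order},
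\[
\gamma\,p(h(x))=\frac{\lambda(\sigma,b(\sigma))}{b(\sigma)}\leq\frac{\lambda(s,i)}{i},
\]
which is \eqref{Cond}. Thus $a^*$ solves Problem \ref{Pb} for every Borel $\lambda$ of this kind. For constant $\lambda>0$, the running cost of \cite{AFG}, it is optimal among all admissible controls.
\end{example}

\section{Appendix}

In both examples we take the data of \cite[Example 1]{FGLX}: $\beta=\frac13$, $\gamma=\frac1{14}$, $\oa=\frac35$ and $i^*=0.056$. Then $\rho=\frac3{14}$ and $\orho=\frac{15}{28}$.

\subsection{A1: the cost of inaction}\label{A1}

We show that in assertion 4 of Theorem \ref{ThMain} it is not enough to assume \eqref{Zero} on $\cG$. Using $(s,h)$ as coordinates, choose a compact rectangle $R=\{s\in I_1,\ h\in I_2\}$ in the interior of $\cY\setminus\cG$. Let $\chi_1,\chi_2\geq0$ be smooth non-zero functions supported in the interiors of $I_1$ and $I_2$. Set $l_1(x,a):=\chi_1(s)\chi_2(h(x))$ for $x\in R$, and $l_1:=0$ otherwise.

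This cost is smooth and independent of $a$. It vanishes on $\cG$ and on the graph of $b$, so $p=0$ and \eqref{Cond} holds. All the printed hypotheses of \cite[Theorem 2]{FGLX} are therefore met. However, $W=0$, and $H(x,\nabla W)=-l_1$ is negative on an open set.

The true greedy cost $U:=J(\cdot,a^*)$, which now differs from $W$, does not solve \eqref{HJ} either. Start in the part of $R$ lying to the right of the support of $\chi_1$. The greedy trajectory crosses $R$ with $a=0$ and constant $h$, and never returns. On that part, $l_1=0$ and $U=\Psi(h)$, where
\[
\Psi(\eta)=\chi_2(\eta)\int_{I_1}\frac{\chi_1(u)\,du}{\beta u\,(\eta-h(u,0))}.
\]
The function $\Psi$ is smooth, non-negative and non-zero, and it vanishes near the ends of $I_2$. Hence $\Psi'>0$ on some interval. At the corresponding points, \eqref{Key} gives $H(x,\nabla U)=\gamma\oa i\,\Psi'(h)>0$.

\subsection{A2: controls that miss the target}\label{A2}

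We show that the lower bound on $l_1$ in assertion 2 of Theorem \ref{ThOpt} cannot be omitted. The cost $l_1=\gamma ia$ belongs to Example \ref{Ex}. For it, $p=1$ and $W=h^+$. From $x_0=(\frac12,10^{-3})\in\cY$, the greedy cost is
\[
W(x_0)=0.001-0.056+\tfrac27-\tfrac3{14}\log\tfrac73>0.049 .
\]
Under the permanent confinement $a\equiv\oa$ we have $di/dt\leq(\frac1{15}-\frac1{14})i=-i/210$. This control is admissible, and its cost is at most $210\,\gamma\oa\cdot10^{-3}=0.009$. So, although $W$ solves \eqref{HJ}, the greedy policy is beaten by a control that never reaches $\cG$.

\begin{thebibliography}{9}

\bibitem{ACCFP}
M.~Alutto, L.~Cianfanelli, G.~Como, F.~Fagnani, and F.~Parise.
\newblock Optimal control of behavioral-feedback SIR epidemic model.
\newblock arXiv:2512.08544, 2025.

\bibitem{AFG}
F.~Avram, L.~Freddi, and D.~Goreac.
\newblock Optimal control of a SIR epidemic with ICU constraints and target objectives.
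\newblock {\em Appl. Math. Comput.}, 418:126816, 2022. Corrigendum, 423:127012, 2022. arXiv:2108.10589.

\bibitem{BDPV}
P.-A. Bliman, M.~Duprez, Y.~Privat, and N.~Vauchelet.
\newblock Optimal immunity control and final size minimization by social distancing for the SIR epidemic model.
\newblock {\em J. Optim. Theory Appl.}, 189(2):408--436, 2021. arXiv:2006.05733.

\bibitem{BL}
T.~Britton and L.~Leskel\"a.
\newblock Optimal intervention strategies for minimizing total incidence during an epidemic.
\newblock arXiv:2202.07780, 2022.

\bibitem{FP}
H.~Frankowska and S.~Plaskacz.
\newblock Semicontinuous solutions of Hamilton--Jacobi--Bellman equations with degenerate state constraints.
\newblock {\em J. Math. Anal. Appl.}, 251(2):818--838, 2000.

\bibitem{FGLX}
L.~Freddi, D.~Goreac, J.~Li, and B.~Xu.
\newblock SIR epidemics with state-dependent costs and ICU constraints: a Hamilton-Jacobi verification argument and dual LP algorithms.
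\newblock arXiv:2110.11625, 2021.

\bibitem{KM}
W.~O. Kermack and A.~G. McKendrick.
\newblock A contribution to the mathematical theory of epidemics.
\newblock {\em Proc. Roy. Soc. London Ser. A}, 115(772):700--721, 1927.

\bibitem{MSW}
L.~Miclo, D.~Spiro, and J.~Weibull.
\newblock Optimal epidemic suppression under an ICU constraint.
\newblock {\em J. Math. Econom.}, 101:102669, 2022. arXiv:2005.01327.

\bibitem{MR}
E.~Molina and A.~Rapaport.
\newblock An optimal feedback control that minimizes the epidemic peak in the SIR model under a budget constraint.
\newblock {\em Automatica}, 146:110596, 2022. arXiv:2203.05800.

\end{thebibliography}

\end{document}
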